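# OPTIMAL REFINEMENT BOUNDS FOR CERTIFIED ATTRIBUTION AFTER MODEL RESELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To certify a deletion effect after model reselection, one refits candidates until all possible winners agree on the queried output. The known work bound refines every surviving candidate in every round and has no matching lower bound. We determine the minimax work, up to constant factors, for every vector of validation gaps and every profile of output disagreement. For a menu of $K$ candidates it can be smaller than the known bound by a factor of order $K$. A single error-free schedule, given neither gaps nor disagreements, attains the optimum apart from a factor $\log K$ on one of its three terms. We prove that this factor is unavoidable. When the original winner survives the deletion, the schedule is optimal up to constants for every assignment of scores and outputs. The lower bounds cover all randomized algorithms, including those that query derivatives of strongly convex training objectives. The results concern worst-case oracle counts, not elapsed time.

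## 1 INTRODUCTION

When validation is repeated after a deletion, the effect on a prediction depends on a winner that is not yet known. Fitting the whole menu to high accuracy settles the matter, but much of that work may be irrelevant to the prediction.

Anonymous (2026) introduced switch-aware attribution (SWA), which stops once the remaining candidates agree. Theorem 5 of that paper bounds its work through the validation gaps and the output spread of near-optimal candidates. The bound applies to one synchronous schedule, and the accompanying separations compare particular procedures. This leaves open how much work the problem itself requires.

A candidate whose output disagrees is excluded as soon as *one* rival is shown to score better. Synchronous refinement establishes this for every near-optimal rival. Finding a single such rival is a search problem, and it becomes easier when there are many to find. Near-ties can therefore reduce the necessary work while increasing the work of SWA.

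We turn this observation into matching upper and lower bounds with three terms: a coarse pass over the menu, the exclusion of disagreeing candidates, and the search for a good one. We show that the price of not knowing the parameters is $\Theta(\log K)$. A reduction then transfers the lower bounds from interval information to strongly convex learners with three parameters. They consequently also apply to procedures that use full Newton steps or winner-conditioned regions.

## 2 THE REFINEMENT MODEL AND THE COST OF SYNCHRONY

Fix a deletion and $K\ge2$ candidates. Exact refitting would give candidate $h$ a validation score $v_h$ and an output $f_h\in\mathbb R^m$. The winner $h_*$ is the first minimizer of the scores, $v_*$ is its score, and $\delta_h=v_h-v_*$ is the gap of $h$. We seek a point within $\varepsilon>0$ of $f_{h_*}$. Subtracting a baseline known to an interval of width $d_0$ only replaces $\varepsilon$ by $\varepsilon-d_0/2$. Output norms are $\ell_\infty$ norms, $\vee$ denotes the maximum, and $\ell=\lceil\log_2K\rceil$.

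Let $w_1\ge w_2\ge\cdots$ lie in $(0,\infty]$ and tend to zero. An *instance* specifies the points $(v_h,f_h)$ and, for each $h$, a sequence of closed axis-parallel boxes containing that point. The $k$th box has sides at most $w_k$ and is revealed by the $k$th *call* to $h$. Boxes are *centered* if they are cubes of side $w_k$ centered at the point. The cost of a run is its number of calls, and is infinite if the run does not halt. Define

$$N(r)=\min\{k\ge1:w_k<r\},$$

with $N(r)=\infty$ for $r\le0$. Our only rate assumption is

$$N(r/2)\le c\,N(r)\qquad(r>0).\tag{1}$$

It covers polynomial, geometric and quadratic convergence.

After rescaling scores and outputs, the hypothesis of Anonymous (2026) is $w_k=q^{k-1}$. The first call is the initialization and later calls are refinements. Then (1) holds with $c=k_0+1$, where $k_0=\lceil\log2/\log(1/q)\rceil$. If initialization is charged $k_0$ calls, by prefixing $k_0-1$ infinite widths, then $c=2$. Under that convention all our constants are independent of $q$.

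Let $\omega(t)$ be the diameter of $\{f_h:\delta_h\le t\}$ and $\tau_h=\min\{k\ge0:2q^k<\delta_h\}$. The theorem we improve bounds the number of refinements made by SWA by

$$W=\sum_h\min\{T,\tau_h\}\qquad\text{for any integer }T\ge0\text{ with }\omega(2q^T)+2q^T\le2\varepsilon.\tag{2}$$

**Proposition 1 (Synchrony can waste a factor of order $K$).** *Give $K-1$ candidates gap $0$ and output $0$. Give the last candidate gap $\gamma>0$ and output $3\varepsilon e_1$. With centered boxes, SWA costs at least $KN(\gamma)/c$. Algorithm 1 below has expected cost at most $11c\,[KN(\varepsilon)+(\ell+1)N(\gamma)]$. Its cost is at most $6c\,[KN(\varepsilon)+N(\gamma)]$ if its incumbent is among the first $K-1$ candidates.*

As $\gamma\to0$, the two gains are at least of order $K/\log K$ and $K$. Appendix A contains the calculation.

## 3 A CONFLICT-DIRECTED SCHEDULE

Intersect the boxes seen so far to obtain a score interval $[L_h,U_h]$ and an output box $O_h$. Candidates $h$ and $j$, possibly equal, *conflict* if a point of $O_h$ and a point of $O_j$ are more than $2\varepsilon$ apart. The *level* of the conflict is $L_h\vee L_j$. Let $\Lambda$ be the lowest level, with $\Lambda=\infty$ if there is no conflict, and let $\bar U=\min_hU_h$.

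**Algorithm 1** Conflict-directed refinement

*Input:* the tolerance $\varepsilon$ and any incumbent $h_0$, for example the winner before deletion.

1. Call every candidate once and draw a uniformly random ordering of the menu.
2. For rounds $t=0,1,\dots$:
   - If $\bar U<\Lambda$, return the center of the bounding box of $\bigcup_{h:L_h\le\bar U}O_h$.
   - Otherwise select the following candidates, and then call each selected candidate once:
     - both members of a conflict of level $\Lambda$, if there is a conflict;
     - a candidate with smallest $L_h$;
     - a candidate with smallest $L_h$ among the first $2^{\,t\bmod\ell}$ in the ordering;
     - the incumbent $h_0$.

The stopping test is the rectangular certificate of Anonymous (2026, Theorem 2). The winner satisfies $L_{h_*}\le\bar U$, and at termination no two candidates with $L_h\le \bar U$ conflict. Every returned answer is therefore correct.

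Conflict calls raise $\Lambda$, and the other calls lower $\bar U$. For $u>0$, let $Q_u$ count the executed rounds that begin with $\Lambda\le v_*+u$. Let $S_u$ count those that begin with $\bar U>v_*+u$. Since $\Lambda$ never decreases and $\bar U$ never increases,

$$\text{cost}\le K+5\,(Q_u\vee S_u).\tag{3}$$

Write $n(s)=|\{h:\delta_h\le s\}|$.

**Lemma 2 (Progress at every threshold).** *Let $z\in\mathbb R^m$, $0\le s<u$, and $H=\sum_hN((\delta_h\vee u)-s)$. Then*

$$Q_u\le\sum_hN\big((\delta_h-u)\vee(\varepsilon-\|f_h-z\|)\big),\qquad S_u\le\min\{H,\,N(u-\delta_{h_0})\},\qquad\mathbb E S_u\le\frac{2\ell H}{n(s)}.$$

The algorithm uses none of $z,s,u$, so the analysis may choose them separately for each instance. One such choice compares it with (2).

**Proposition 3 (No loss beyond an absolute factor).** *For $w_k=q^{k-1}$, every run of Algorithm 1 makes at most $5W$ refinements.*

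Both proofs are in Appendix A. One can also give SWA $j$ refinements for each refinement of Algorithm 1 and stop when either finishes. This replaces the factor $5$ by $1+1/j$ and multiplies our other upper bounds by at most $j+1$.

## 4 OPTIMAL REFINEMENT AND THE LIMITS OF ADAPTATION

Call a randomized algorithm *admissible* if, on every instance with a unique score minimizer, it returns an answer with error above $\varepsilon$ with probability at most $1/3$. Our lower bounds hold for all admissible algorithms. Our upper bounds use algorithms that never err.

### 4.1 Dissenters and leaders determine the work

Fix $\delta,\rho\in[0,\infty)^K$ with $\delta_1=\rho_1=0$. Let $\mathcal P(\delta,\rho)$ consist of the instances that, after relabeling, have gaps $\delta$ and satisfy

$$\|f_h-f_j\|\le\rho_h\vee\rho_j\qquad\text{for all }h,j.$$

Taking $\rho_h=\omega(\delta_h)$ for $h\ge2$ gives exactly the instances with gaps $\delta$ and spread at most $\omega$. These are the parameters of (2). Other choices of $\rho$ can also record that a poorly scoring candidate agrees with the winner. Let $M(\delta,\rho)$ be the infimum, over admissible algorithms, of the worst expected cost on $\mathcal P(\delta,\rho)$.

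Choose a level $a\in\{\rho_1,\dots,\rho_K\}$. The *dissenters* form the set $\mathcal D=\{h:\rho_h>a\}$, and $b=\min_{h\in\mathcal D}\delta_h$ is their best gap. Choose also $s\in[0,b)$, and call the $n(s)$ candidates with $\delta_h\le s$ *leaders*. Put

$$C=\sum_hN\big(\delta_h\vee(\varepsilon-a/2)\big),\qquad X=\sum_{h\in\mathcal D}N(\delta_h-s),\qquad Y=\sum_{h\notin\mathcal D}N\big((\delta_h\vee b)-s\big).$$

If $\mathcal D$ is empty, set $b=\infty$ and $X=Y=0$. Define

$$\Phi(\delta,\rho)=\min_{a,s}\Big\{C+X+\frac{Y}{n(s)}\Big\}.\tag{4}$$

Here $C$ pays for the coarse pass, $X$ for excluding the dissenters, and $Y/n(s)$ for finding one leader.

**Theorem 4 (Optimal refinement bound).** *Assume (1).*

*(a) For every $(\delta,\rho)$, including those with $\Phi=\infty$,*

$$\frac{\Phi(\delta,\rho)}{384\,c^4}\le M(\delta,\rho)\le81c\,\Phi(\delta,\rho).$$

*(b) Algorithm 1, which uses none of $\delta,\rho,w$, has expected cost at most*

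$$11c\,\min_{a,s}\Big\{C+X+\min\Big(1,\frac{\ell}{n(s)}\Big)Y\Big\}$$

*on every instance in $\mathcal P(\delta,\rho)$.*

*(c) For every admissible algorithm there is a class with $\rho_h=\omega(\delta_h)$ and $\Phi<\infty$ that contains an instance of expected cost at least $\ell\,\Phi/(432c^2)$.*

Thus (4) is the best possible replacement for (2), up to constants. The best uniform ratio to $M$ that a single algorithm can achieve is $\Theta(\log K)$. No constant depends on the number of outputs.

The upper bounds follow from Lemma 2 and its proof (Appendix A). For the lower bound, we choose a score threshold at which exclusion and search are both expensive. Each score interval stays centered at that threshold until its width is comparable to the distance from the true score. An algorithm must then resolve the outputs, refine the dissenters, or uncover a leader. Appendix B treats these three cases, and Appendix C proves (c).

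### 4.2 When the original winner survives

The winner is unchanged in over 80% of the queries in each main setting of Anonymous (2026). In this situation the search is unnecessary, and optimality holds for the actual scores and outputs. Define

$$\Gamma=\min_{z\in\mathbb R^m}\sum_hN\big(\delta_h\vee(\varepsilon-\|f_h-z\|)\big).$$

**Theorem 5 (Optimality for every score and output assignment).** *Fix any scores and outputs. With centered boxes, every admissible algorithm has expected cost at least $\Gamma/(6c^3)$. If $\delta_{h_0}=0$, every run of Algorithm 1 costs at most $6c\,\Gamma$, whatever the boxes.*

The proof is in Appendices A.3 and B.1. The lower bound applies even to an algorithm designed for the given instance. Algorithm 1 need not be told that $h_0$ still wins.

The condition on $h_0$ cannot be dropped. Take $\delta=(0,\gamma,\dots,\gamma)$ and $\rho=(0,\dots,0,3\varepsilon)$. Every instance in this class has $\Gamma\le KN(\varepsilon)+N(\gamma)$, whereas $\Phi\ge KN(\gamma)$.

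### 4.3 Lower bounds generated by strongly convex learners

An algorithm that examines the training objectives might learn more than boxes reveal. Let $\mathcal F_1$ consist of the $\frac12$-strongly convex functions on $\mathbb R^3$ with $\frac32$-Lipschitz gradient. Let $\mathcal F_2\subset\mathcal F_1$ consist of those with $\frac12$-Lipschitz Hessian. Parameter norms are Euclidean.

In the *learner model*, candidate $h$ has a retained-data objective $R_h\in\mathcal F_\nu$. Its score and scalar output are the first two coordinates of the minimizer. The first call to $h$ returns a warm start within distance one of the minimizer. Each later call names a point and returns the germ of $R_h$ there, which includes every derivative that exists.

**Theorem 6 (Optimality against all local methods).** *Let $\nu\in\{1,2\}$, $d_1=1$, $d_{k+1}=d_k^\nu/2$ and $w_k=2d_k$. Theorems 4 and 5 hold in the learner model with absolute constants. In Theorem 5, the worst objectives with the given scores and outputs replace the centered boxes. The upper bounds use gradient steps for $\nu=1$ and full Newton steps for $\nu=2$.*

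Here $N(r)\asymp\log(2+1/r)$ for $\nu=1$ and $N(r)\asymp\log\log(4+1/r)$ for $\nu=2$. A faster solver changes $N$ but leaves the form of (4) intact. Appendix D encodes an arbitrary box sequence in a random objective, so that a query reveals only a bounded expected number of new boxes.

## 5 RELATED WORK AND SCOPE

The counterfactual, the stopping certificate and the bound (2) are due to Anonymous (2026). We know of no earlier improvement of (2), or of a lower bound matching a refinement bound for this problem.

Computing with uncertain intervals goes back to Kahan (1991). Refining both members of an obstructing pair is the witness-set method of Bruce et al. (2005). Gupta et al. (2011) use it to identify a minimum with competitive ratio two when queries return smaller intervals. Jamieson & Talwalkar (2016) allocate training among non-stochastic candidates. Dorn et al. (2025) analyze the smallest-lower-bound rule for menus of convex problems, and our inequality $S_u\le H$ is essentially their argument. These works seek a good candidate, whereas our target is the output of the exact winner.

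Random subsets of geometrically increasing size appear in Hyperband (Li et al., 2018) and in Katz-Samuels & Jamieson (2020), who show that many good arms make it cheaper to find one. The search term and its logarithmic adaptation cost parallel the restart bounds of Luby et al. (1993). Appendices B.4 and C adapt their ideas to a finite menu, and B.4 uses a label exchange in the spirit of Simchowitz et al. (2017). Degenne & Koolen (2019) treat stochastic problems with several correct answers as the error probability vanishes. For a single objective, logarithmic and doubly logarithmic oracle bounds are known (Nemirovski & Yudin, 1983; Arjevani et al., 2019). Hiding a minimizer behind a sequence of choices is also a standard device; see Dorn et al. (2026, Theorem D.1) for a recent use. Our contribution is the characterization (4), in which output resolution, exclusion and search interact, together with the schedule attaining it and the transfer to learners.

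The lower bounds concern the worst boxes or objectives compatible with the stated parameters. They treat candidates as separate oracles and do not exclude savings from a shared loss or from direct access to the data. Theorem 6 fixes the condition number. The instances in Theorem 4(c) can have very small gaps, with $N(\gamma)$ of order $KN(\varepsilon)$. We have not optimized constants and report no experiments.

## A UPPER BOUNDS

### A.1 Proof of Lemma 2

Let $k_h$ be the number of calls to $h$ before the current round. Recall that $w_k\ge r$ is equivalent to $k<N(r)$.

Suppose $\Lambda\le v_*+u$. Both members of the selected conflict have lower score endpoint at most $v_*+u$. For one of them, say $h$, the box $O_h$ contains a point farther than $\varepsilon$ from $z$. Hence

$$w_{k_h}\ge\delta_h-u,\qquad w_{k_h}>\varepsilon-\|f_h-z\|.\tag{5}$$

Charge the round to $h$. Each charge increases $k_h$, which proves the bound on $Q_u$.

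Suppose next that $\bar U>v_*+u$. The incumbent then has $w_{k_{h_0}}>u-\delta_{h_0}$. It is called in every round, so $S_u\le N(u-\delta_{h_0})$.

Let $P$ be a set containing a leader, that is, a candidate with gap at most $s$. A minimizer $h$ of $L_h$ over $P$ has $L_h\le v_*+s$. It also has $U_h\ge v_h$ and $U_h>v_*+u$. Thus

$$w_{k_h}\ge\delta_h-s,\qquad w_{k_h}>u-s.\tag{6}$$

Consequently such a minimizer is selected fewer than

$$H(P)=\sum_{h\in P}N((\delta_h\vee u)-s)$$

times while $\bar U>v_*+u$. Taking the whole menu gives $S_u\le H$.

Let $J$ be the position of the first leader in the random ordering. Among the prefixes of sizes $1,2,\dots,2^{\ell-1},K$, let $P$ be the shortest containing a leader. Then $|P|<2J$. The algorithm uses $P$ at least once in any $\ell$ consecutive rounds, so $S_u\le\ell H(P)$.

It remains to show $\Pr(h\in P)\le2/n(s)$. Remove $h$ from the ordering and let $J'$ be the position of the first remaining leader, with $J'=K$ if there is none. This variable is independent of the position of $h$. If $n'\ge n(s)-1$ leaders remain, then $\mathbb EJ'=K/(n'+1)\le K/n(s)$. If $h\in P$ has position $i$, then $i<2J$, and therefore $J'>\lfloor i/2\rfloor$. It follows that

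$$\Pr(h\in P)\le\frac1K\sum_{i=1}^K\Pr(J'>\lfloor i/2\rfloor)\le\frac{2\,\mathbb EJ'}{K}\le\frac2{n(s)}.\qquad\square$$

### A.2 Proof of the upper bounds in Theorem 4

Fix $(a,s)$ with $C<\infty$. Since $\delta_1=0$, we have $\sigma:=\varepsilon-a/2>0$. The outputs outside $\mathcal D$ have diameter at most $a$. The center $z$ of their bounding box therefore satisfies $\varepsilon-\|f_h-z\|\ge\sigma$ for $h\notin\mathcal D$. Put $u=\min\{\sigma,(s+b)/2\}$ and $n=n(s)$. Then

$$(\delta_h-u)\vee\sigma\ge\tfrac12(\delta_h\vee\sigma)\quad(h\notin\mathcal D),\qquad\delta_h-u\ge\tfrac12(\delta_h-s)\quad(h\in\mathcal D).$$

Lemma 2 and (1) give $Q_u\le c(C+X)$.

If $u=\sigma$, Lemma 2 with $0$ in place of $s$ gives $S_u\le C$. Otherwise $u=(s+b)/2$, and $(\delta_h\vee u)-s\ge\frac12((\delta_h\vee b)-s)$. Hence $H\le c(X+Y)$ and

$$\mathbb ES_u\le\min(1,2\ell/n)\,H\le cX+2c\min(1,\ell/n)\,Y.$$

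In both cases $\mathbb E(Q_u+S_u)\le2c\,[C+X+\min(1,\ell/n)Y]$. Since $K\le C$, (3) proves (b).

For (a), the algorithm may depend on a minimizing pair $(a,s)$, and hence on $u$, $n$ and $H$. No change is needed if $u=\sigma$. Otherwise replace the prefix by a random set $P$ that includes each candidate independently with probability $1/n$. Redraw it every $\lceil4H/n\rceil$ rounds, and skip this selection if it is empty.

By Markov's inequality, with probability at least $1-e^{-1}-\frac14>\frac13$ the set contains a leader and has $H(P)\le4H/n$. In that event (6) forces termination or $\bar U\le v_*+u$ before the next draw. As $H\ge n$, we obtain $\mathbb ES_u\le15H/n\le15c(X+Y/n)$. Thus $\mathbb E(Q_u+S_u)\le16c\,\Phi$, and (3) gives $81c\,\Phi$. $\square$

### A.3 Proof of the upper bound in Theorem 5

Suppose $\Gamma<\infty$ and let $z$ attain it. Put $r_h=\delta_h\vee(\varepsilon-\|f_h-z\|)>0$ and $u=\frac12\min_hr_h$. Then $(\delta_h-u)\vee(\varepsilon-\|f_h-z\|)\ge r_h/2$, so $Q_u\le c\Gamma$. Since $\delta_{h_0}=0$, also $S_u\le N(u)\le c\Gamma$. Now apply (3) and $K\le\Gamma$. $\square$

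### A.4 Proofs of Propositions 1 and 3

In Proposition 1, while $w_k>\gamma$, every lower score endpoint is strictly below every upper one. SWA can then neither remove a candidate nor stop. It calls each candidate at least $N(2\gamma)\ge N(\gamma)/c$ times. For Algorithm 1, take $\rho=(0,\dots,0,3\varepsilon)$ and $a=s=0$ in Theorem 4(b), and take $z=0$ in Theorem 5. $\square$

For Proposition 3, take $u=q^T$ and $s=0$. Let $z$ be the center of the bounding box of $\{f_h:\delta_h\le2q^T\}$. By (2), these outputs satisfy $\varepsilon-\|f_h-z\|\ge q^T$. Consider a candidate that has been refined $k$ times.

If it satisfies (5), then either $\delta_h\le2q^T$ and $q^k>q^T$, or $\delta_h>2q^T$ and $q^k\ge\delta_h-q^T>\delta_h/2>q^T$. If it satisfies (6), then $q^k\ge\delta_h$ and $q^k>q^T$. Every case gives $k<\min\{T,\tau_h\}$. Hence $Q_u\vee S_u\le W$, and (3) applies. $\square$

## B THE MATCHING LOWER BOUND

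In this appendix $k_h$ is the total number of calls to $h$, and $Z$ is the answer. Runs on two instances with the same random seed coincide until a differing box is revealed. Whenever we move a point and keep an initial segment of its boxes, its later boxes are taken to be centered.

### B.1 A bound at the median answer

Call an instance *padded* if, for all $h$ and $k$, the $k$th box of $h$ contains every point within $\ell_\infty$ distance $w_k/4$ of $(v_h,f_h)$.

**Lemma 7 (Cost of the median answer).** *Suppose an admissible algorithm has finite expected cost on a padded instance. Let $z$ be a coordinatewise median of $Z$, and put $r_h=\delta_h\vee(\varepsilon-\|f_h-z\|)$. Then $r_h>0$ and $\mathbb Ek_h\ge N(r_h)/(6c^3)$ for every $h$.*

*Proof.* Choose a coordinate $i$ and a sign $\zeta$ with $\zeta(f_{hi}-z_i)=\|f_h-z\|$. Given $r>r_h$, move the point of $h$ to $(v_h-r,\ f_h+\zeta re_i)$. By padding, its boxes with index below $N(4r)$ can be kept.

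Candidate $h$ is now the unique minimizer. Every answer with $\zeta Z_i\le\zeta z_i$ has error at least $\|f_h-z\|+r>\varepsilon$. On the original instance such answers have probability at least $1/2$. Admissibility therefore gives $\Pr(k_h\ge N(4r))\ge\frac12-\frac13=\frac16$ on the original instance.

If $r_h=0$, letting $r\downarrow0$ contradicts finite expected cost. Otherwise take $r=2r_h$ and apply (1) three times. $\square$

Centered boxes are padded, so summing over $h$ proves the lower bound in Theorem 5.

### B.2 The hard instance

We now prove the lower bound in Theorem 4(a). Precede the given algorithm by a uniformly random relabeling. This preserves admissibility, does not increase its worst expected cost on $\mathcal P(\delta,\rho)$, and makes it symmetric in the labels. We may assume that this cost is finite.

Let $a$ be the smallest level with $C(a)\ge\Phi/2$. It exists because the largest level has no dissenters, so that $C\ge\Phi$ there. If $a=0$, use gaps $\delta$, zero outputs and centered boxes. Lemma 7 gives expected cost at least $C(0)/(6c^3)$, which suffices.

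Assume $a>0$. The set $\mathcal D=\{h:\rho_h\ge a\}$ is nonempty and excludes candidate 1. It is the dissenter set of the preceding level, where $C<\Phi/2$. With $b$, $X(s)$ and $Y(s)$ defined from this set, (4) gives

$$X(s)+Y(s)/n(s)\ge\Phi/2\qquad(0\le s<b).$$

The function $X$ is nondecreasing and $X(b)=\infty$. Put $u=\inf\{s\in[0,b]:X(s)\ge\Phi/4\}$. Then

$$X(u)\ge\frac{\Phi}{4c},\qquad\frac{Y(s)}{n(s)}\ge\frac\Phi4\quad(0\le s<u).\tag{7}$$

The second inequality holds because $X(s)<\Phi/4$. The first is immediate if $u=b$. Otherwise it follows from $\Phi/4\le X((u+b)/2)\le cX(u)$.

Set $v_h=\delta_h$. Set $f_h=ae_1$ on $\mathcal D$ and $f_h=0$ elsewhere. Define $t_h=N(4|\delta_h-u|)$. The $k$th box of $h$ is the cube of side $w_k$ centered at $(u,f_h)$ if $k<t_h$, and at $(v_h,f_h)$ otherwise. This instance is padded and belongs to $\mathcal P(\delta,\rho)$.

Let $z$ be a coordinatewise median of $Z$ on this instance. Let $\mathcal L=\{j:\delta_j<u\}$, which is disjoint from $\mathcal D$. Let $A$ be the event that $k_j\ge t_j$ for some $j\in\mathcal L$.

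### B.3 Resolving the outputs or excluding the dissenters

*Case 1: $z_1\ge a-\varepsilon$.* Lemma 7 gives $r_1>0$. Candidate 1 has gap and output zero, so $z_1<\varepsilon$. Hence $\|f_h-z\|\ge a-\varepsilon$ for both output values. Thus $r_h\le2(\delta_h\vee(\varepsilon-a/2))$ for every $h$. By Lemma 7, the expected cost is at least $C(a)/(6c^4)\ge\Phi/(12c^4)$.

*Case 2: $z_1<a-\varepsilon$ and $\Pr(A)\le1/12$.* Fix $h\in\mathcal D$ and a finite $k\le t_h$. Move the score of every $j\in\mathcal L$ to $u$, keeping its first $t_j-1$ boxes. Move the score of $h$ slightly below $u$, keeping its first $k-1$ boxes. Now $h$ is the unique minimizer, and every answer with $Z_1<a-\varepsilon$ is wrong.

The two runs coincide on $A^c\cap\{k_h<k\}$. Therefore

$$\tfrac12\le\Pr(Z_1<a-\varepsilon)\le\tfrac13+\Pr(A)+\Pr(k_h\ge k).$$

This gives $\mathbb Ek_h\ge t_h/12$, also when $t_h=\infty$. By (1) and (7), the expected cost is at least $X(u)/(12c^2)\ge\Phi/(48c^3)$.

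### B.4 Uncovering a leader

*Case 3: $\Pr(A)>1/12$.* For an integer $d\ge1$, let $\mathcal L_d=\{j\in\mathcal L:t_j\le d\}$. We first show that

$$\sum_{h\notin\mathcal D}\min\{t_h,d\}\ge\frac{\Phi}{16c^2}\,|\mathcal L_d|.\tag{8}$$

Suppose $g=|\mathcal L_d|\ge1$, and let $s<u$ be the $\lceil g/2\rceil$th smallest gap in $\mathcal L_d$. Then $n(s)\ge g/2$ and $d\ge N(4(u-s))$.

Every candidate with gap below $s$ belongs to $\mathcal L_d$. These candidates are outnumbered by the members of $\mathcal L_d$ with gap in $[s,u)$. Each candidate of either kind contributes $N(b-s)$ to $Y(s)$. The terms with $\delta_h\ge s$ therefore make up at least half of $Y(s)$.

For such a term, both $|\delta_h-u|$ and $u-s$ are at most $(\delta_h\vee b)-s$. Hence $\min\{t_h,d\}\ge c^{-2}N((\delta_h\vee b)-s)$. The left side of (8) is thus at least $Y(s)/(2c^2)$, and (7) proves (8).

Next take distinct $h,j\notin\mathcal D$ with $t_h,t_j\ge d$. Their first $d-1$ boxes are identical. Exchanging the two candidates leaves the run unchanged until one of their labels receives its $d$th call. By symmetry, $h$ and $j$ are equally likely to be the first of the two to receive a $d$th call. It follows that

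$$\Pr(k_h\ge d)\ge\tfrac12\Pr(k_j\ge d).\tag{9}$$

Put $p_d=\max\{\Pr(k_j\ge d):j\in\mathcal L,\ t_j\ge d\}$, with $p_d=0$ if there is no such $j$. This sequence is nonincreasing and eventually zero. By (9), summation by parts and (8),

$$\begin{aligned}\mathbb E[\text{cost}]&\ge\frac12\sum_{h\notin\mathcal D}\sum_{d\le t_h}p_d=\frac12\sum_{d\ge1}(p_d-p_{d+1})\sum_{h\notin\mathcal D}\min\{t_h,d\}\\&\ge\frac{\Phi}{32c^2}\sum_{d\ge1}(p_d-p_{d+1})|\mathcal L_d|=\frac{\Phi}{32c^2}\sum_{j\in\mathcal L}p_{t_j}\ge\frac{\Phi\Pr(A)}{32c^2}\ge\frac{\Phi}{384c^2}.\end{aligned}$$

The three cases are exhaustive. Since $c\ge1$, Theorem 4(a) follows. $\square$

## C THE PRICE OF ADAPTATION

*Proof of Theorem 4(c).* Put $D_i=2^iN(\varepsilon)$ for $0\le i<\ell$, and $t=\lfloor\ell(K-1)N(\varepsilon)/12\rfloor$. Consider a reference instance with all scores zero and centered boxes. The first $K-1$ outputs are zero and the last is $3\varepsilon e_1$.

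Lowering the first or the last score slightly makes that candidate the unique minimizer without changing its first $t$ boxes. No answer is correct for both resulting instances. On the reference instance, the algorithm therefore halts within $t$ calls with probability at most $2/3$.

Let $m_i$ count the candidates $h<K$ that receive at least $D_i$ of the first $t$ calls. A candidate with $k$ calls contributes at most $2k$ to $\sum_im_iD_i$, so this sum is at most $2t$. Fix $i$ with $\mathbb Em_i\le2t/(\ell D_i)$.

Choose uniformly a set of $2^i\le K-1$ candidates among the first $K-1$. Lower their scores to $-\gamma$, where $\gamma=w_{D_i}/2$, keeping their first $D_i$ boxes. Raise the last score slightly above zero, keeping its first $t$ boxes. The probability that these changes affect the first $t$ calls is at most

$$\frac{2^i\,\mathbb Em_i}{K-1}\le\frac{2t}{\ell(K-1)N(\varepsilon)}\le\frac16.$$

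The cost thus exceeds $t$ with probability at least $1/6$. For some fixed choice of the set, the expected cost is at least $(t+1)/6\ge\ell KN(\varepsilon)/144$.

For this instance, $\rho_h=\omega(\delta_h)$ is zero except at the last candidate. Also $N(\gamma)\le c^2N(2w_{D_i})\le c^2D_i$. Taking $a=s=0$ in (4) gives

$$\Phi\le KN(\varepsilon)+N(\gamma)+2^{-i}KN(\gamma)\le3c^2KN(\varepsilon).$$

The two estimates prove the claim. $\square$

## D FROM BOXES TO STRONGLY CONVEX OBJECTIVES

We prove Theorem 6 by simulating each model in the other. Since $w_{k+1}\le w_k/2$, condition (1) holds with $c=2$.

### D.1 Solvers supply the boxes

On $\mathcal F_1$, a unit gradient step contracts the distance $d$ to the minimizer to at most $d/2$. On $\mathcal F_2$, the inverse Hessian has norm at most $2$, and the linearization of the gradient has error at most $d^2/4$ at the minimizer. A Newton step therefore leaves distance at most $d^2/2$. After $k$ calls the iterate is within $d_k$ of the minimizer, which supplies a box of side $w_k$. All upper bounds transfer.

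### D.2 Encoding a box sequence

Fix a smooth function $\chi$ on $\mathbb R^3$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Let $C_\chi$ bound the derivatives of orders zero to three of $x\mapsto\chi(x)x$. Choose an integer $p\ge6$ such that $\lambda=2^{-p}$ satisfies $128C_\chi\lambda\le1/2$. Put $\alpha_i=d_{pi+1}$, so that $\alpha_0=1$ and $\alpha_i\le\lambda\alpha_{i-1}^\nu$.

Take any box sequence for a point $(v,f)$. For $i\ge1$, let $y_i$ be the center of box number $pi+3$. Each of its coordinates is within $\alpha_i/4$ of the corresponding coordinate of $(v,f)$. With independent uniform signs $\zeta_i$, define

$$\xi_1=0,\qquad\xi_{i+1}=\xi_i+\zeta_i\alpha_i/4,\qquad\theta_i=(y_i,\xi_i),\qquad r_i=\alpha_{i-1}/8.$$

The points converge to $\theta_\infty=(v,f,\xi_\infty)$, and $\|\theta_i-\theta_\infty\|\le\alpha_i\le8\lambda r_i$. The displacement $\beta_i=\theta_{i+1}-\theta_i$ satisfies $\|\beta_i\|\le2\alpha_i\le16\lambda r_i$. For $\nu=2$ it also satisfies $\|\beta_i\|\le128\lambda r_i^2$.

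Let $B_i$ be the closed ball of radius $r_i$ about $\theta_i$. Since $r_{i+1}+\|\beta_i\|\le17\lambda r_i<r_i/2$, these balls are nested and the shells $\{r_i/2\le\|\theta-\theta_i\|\le r_i\}$ are disjoint. Define

$$R(\theta)=\tfrac12\|\theta-\theta_1\|^2-\sum_{i\ge1}\psi_i(\theta),\qquad\psi_i(\theta)=\chi\Big(\frac{\theta-\theta_i}{r_i}\Big)\langle\beta_i,\theta-\theta_i\rangle.$$

By scaling, $\|D^j\psi_i\|\le C_\chi\|\beta_i\|r_i^{1-j}$ for $0\le j\le3$. The second and third derivatives of $\psi_i$ vanish outside its shell. Every partial sum therefore has Hessian between $\frac12I$ and $\frac32I$. The series and its gradient converge uniformly, so $R\in\mathcal F_1$.

For $\nu=2$, the partial sums have third derivative bounded by $1/2$, and their Hessians converge uniformly. Hence $R\in\mathcal F_2$.

Finally, $\|\theta_\infty-\theta_i\|<r_i/2$ for every $i$, so

$$\nabla R(\theta_\infty)=\theta_\infty-\theta_1-\sum_i\beta_i=0.$$

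For every choice of signs, $R$ thus has score $v$ and output $f$, and $\theta_1$ is a valid warm start.

### D.3 Simulating local queries

Given an admissible learner algorithm and a box instance, encode each candidate as above with independent signs, drawn only when needed. The warm start costs $p+3\le2p$ box calls.

Suppose $\theta_1,\dots,\theta_i$ are known for a candidate, and the algorithm queries it at $\theta$. If $\theta\notin B_i$, all $\psi_j$ with $j\ge i$ vanish on a common neighborhood of $\theta$. The germ is then already determined. Otherwise make $p$ further box calls, draw $\zeta_i$, and repeat with $i+1$.

The two possible balls $B_{i+1}$ have radius $\alpha_i/8$ and centers $\alpha_i/2$ apart, so they are disjoint. Conditionally on the past, each repetition therefore ends the loop with probability at least $1/2$. Each query costs at most $2p$ box calls in conditional expectation.

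The simulation is admissible, because every sign sequence yields objectives in $\mathcal F_\nu$ with the original scores and outputs. Its expected cost is at most $2p$ times the learner algorithm's expected cost, averaged over the signs. The lower bounds of Theorems 4 and 5 therefore transfer with the loss of an absolute factor. $\square$
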